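# A Sharp Threshold for Unique Solvability of the Implicit Viscosity Equation for Split Common Null Point Problems between Hilbert Spaces and Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the forward–backward mapping of a consistent split common null point problem from a Hilbert space into a uniformly convex and uniformly smooth space $E$, with $\|T\|\le1$ and step size $\lambda\in(0,2)$. Let $c(E)\le\infty$ be the Lipschitz constant of the duality mapping. We study the equation $x=tf(x)+(1-t)Sx$, where $f$ is a $k$-contraction, and find an explicit threshold $\kappa=\kappa(t,\lambda c(E))$. If $k<\kappa$, there is exactly one solution. If $k>\kappa$, there can be two solutions for the target $E$, and none for the target $L_2(0,1;E)$, which has the same constant. If $E$ is not 2-uniformly smooth, one problem with target $L_2(0,1;E)$ and one contraction give no solution for any $t\in(0,1)$. This also happens for the target $L_q(0,1)$, $1<q<2$, with linear constraints and an affine contraction.

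**Keywords.** Viscosity approximation; Split common null point problem; Implicit scheme; Duality mapping; 2-uniform smoothness

**MSC.** 47H05; 47H09; 47H10; 46B20

## 1. Introduction

A split problem asks for a solution of one problem whose image under a linear operator solves another. Censor and Elfving [1] introduced such problems for convex sets, and Byrne et al. [2] treated null points of monotone operators in Hilbert spaces. Takahashi [3] and Takahashi and Yao [4] passed to Banach spaces.

Let $H$ be a Hilbert space, $E$ a Banach space, $T:H\to E$ a bounded linear operator, and $A$, $B$ maximal monotone operators on $H$, $E$. The *split common null point problem* is to

$$\text{find a point of }\ \Omega:=A^{-1}(0)\cap T^{-1}(B^{-1}(0)).\tag{1.1}$$

Write $J$ for the duality mapping, $J_\lambda^A$ for the resolvent of $A$ and $Q_\mu^B$ for the metric resolvent of $B$. Put

$$M=T^*J(I-Q_\mu^B)T,\qquad S=S_\lambda=J_\lambda^A(I-\lambda M).$$

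For a contraction $f$, Promluang and Kumam [5] proposed the scheme

$$y_n=\sigma_nx_n+(1-\sigma_n)S_{\lambda_n}x_n,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n,\tag{1.2}$$

where $\alpha_n+\beta_n+\gamma_n=1$. Their strong convergence theorem assumes that $E$ is uniformly convex and 2-uniformly smooth, and that $J$ has a Lipschitz constant $c_1<\|T\|^{-2}$. Its control conditions include $\alpha_n\to0$ and $\limsup\lambda_n\|T\|^2<2$.

Step 4.1 of their proof identifies the limit through the curve $x_s=sf(x_s)+(1-s)Wx_s$, taken to be uniquely defined for all $s\in(0,1)$. After correcting a misprint, $W=(1-\theta)I+\theta S$ with $\theta\in(0,1)$. The substitution $t=s/(s+(1-s)\theta)$ gives the *implicit viscosity equation*

$$x=tf(x)+(1-t)Sx,\qquad 0<t<1.\tag{1.3}$$

For nonexpansive $S$, this equation was studied by Browder [6] for constant $f$, and by Moudafi [7] and Xu [8] for contractions. Suzuki [9] showed that convergence for contractions then follows from convergence for constants.

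For a Banach target, however, $S$ is in general only quasi-nonexpansive. Explicit viscosity schemes tolerate this, as Maingé [10] and Wongchan and Saejung [11] showed, but their results do not decide whether (1.3) can be solved. The closest results that we know are due to Zhao and Li [12] and to Bartz, Dao and Phan [13]. They show that $I-S$ is monotone when $\lambda M$ is $1/L$-cocoercive with $L<4$, which gives unique solvability in that range.

We determine what happens for all $L$, and hence how far the implicit method used in [5] extends. For $L\in[0,\infty]$, put $d=2/(L-2)$ if $L>2$ and $d=\infty$ otherwise. Define

$$\kappa(t,L)=\begin{cases}1,&t\le d,\\[2mm] \left(1-\dfrac{(1-d/t)^2}{1+2d/(1-t)}\right)^{1/2},&t>d.\end{cases}\tag{1.4}$$

Let $c(E)\in[1,\infty]$ be the least Lipschitz constant of $J$.

**Theorem 1.1.** *Let $E$ be uniformly convex and uniformly smooth, $\lambda\in(0,2)$ and $k\in(0,1)$. Consider problems (1.1) with $\|T\|\le1$ and $\Omega\neq\emptyset$, and $k$-contractions $f:H\to H$.*

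(i) *If $k<\kappa(t,\lambda c(E))$, then (1.3) has exactly one solution whenever the target is $E$ or $L_2(0,1;E)$.*

(ii) *If $k>\kappa(t,\lambda c(E))$, there is an example with target $E$ and at least two solutions, and an example with target $L_2(0,1;E)$ and no solution.*

(iii) *If $E$ is not 2-uniformly smooth, there is an example with target $L_2(0,1;E)$ in which (1.3) has no solution for any $t\in(0,1)$. Such an example also exists with target $L_q(0,1)$, $1<q<2$, and affine $f$.*

In these examples Browder's curve exists and converges for every constant anchor, and the explicit viscosity iteration of Lemma 2.3 converges too. So the examples do not contradict the conclusion of the convergence theorem in [5]. They identify what its smoothness hypothesis controls.

Fixed point free mappings of a Hilbert ball go back to Kakutani [15]. In our $L_q$ example the duality mapping is the only nonlinearity. The mechanism is borrowed from Bose–Einstein condensation: a scalar self-consistency condition cannot be met outside the continuous spectrum of a multiplication operator.

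## 2. Preliminaries

All spaces are real, and all targets are nonzero, uniformly convex and uniformly smooth. The space $L_2(0,1;E)$ inherits these properties from $E$. We use standard facts on maximal monotone operators from [16]. The metric resolvent is characterized by $J(y-Q_\mu^By)\in\mu BQ^B_\mu y$.

A *problem* means (1.1) with $\|T\|\le1$, $\Omega\ne\emptyset$ and some $\mu>0$. Throughout, $0<\lambda<2$ and $\tau=1-t$. For $s>0$, replacing $(T,\lambda,A,B)$ by $(sT,\lambda/s^2,s^2A,sB(\cdot/s))$ leaves $S$ unchanged. Thus our normalization amounts to $\lambda\|T\|^2<2$. When $c(E)<\infty$, the same rescaling makes our examples satisfy the condition $c_1\|T\|^2<1$ of [5].

A problem is *linear* if $A$ is the normal cone operator of a closed subspace $C\subset H$ and $B$ is that of $\{0\}$. Then

$$\Omega=C\cap\ker T,\qquad S=P_C(I-\lambda T^*JT).$$

The first lemma is the known Banach space form of the Baillon–Haddad inequality.

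**Lemma 2.1.** *We have $c(E)=\sup_{u\ne v}\langle u-v,Ju-Jv\rangle/\|u-v\|^2$. If this is finite, then*

$$\|Ju-Jv\|^2\le c(E)\langle u-v,Ju-Jv\rangle.$$

*Proof.* Call the supremum $c$. Clearly $c\le c(E)$, so assume $c<\infty$. For $\psi=\frac12\|\cdot\|^2$, convexity and integration give

$$\psi(u)+\langle v+h-u,Ju\rangle\le\psi(v+h)\le\psi(v)+\langle h,Jv\rangle+\tfrac c2\|h\|^2.$$

Optimizing over $h$ yields $\|Ju-Jv\|^2/(2c)\le\psi(v)-\psi(u)-\langle v-u,Ju\rangle$. Exchange $u,v$ and add. This proves the inequality with constant $c$, which implies $c(E)\le c$. □

It is known that $c(E)<\infty$ exactly when $E$ is 2-uniformly smooth. For $\ell_p$ and $L_p(0,1)$, the constant is $p-1$ if $p\ge2$ and infinite if $p<2$; see [17]. Since the duality mapping of $L_2(0,1;E)$ acts pointwise,

$$c(L_2(0,1;E))=c(E).\tag{2.1}$$

Put $Ux=Tx-Q_\mu^BTx$, so that $M=T^*JU$. Monotonicity of $B$ gives

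$$\langle x-x',Mx-Mx'\rangle\ge\langle Ux-Ux',JUx-JUx'\rangle\ge0.\tag{2.2}$$

**Lemma 2.2** (cf. [3, 4]). *The mappings $M$ and $S$ are continuous, $\operatorname{Fix}(S)=\Omega$, and $I-S$ is demiclosed at zero. For $x^*\in\Omega$,*

$$\|Sx-x^*\|^2\le\|x-\lambda Mx-x^*\|^2\le\|x-x^*\|^2-\lambda(2-\lambda)\|Ux\|^2.\tag{2.3}$$

*Proof.* Since $Ux^*=0$, (2.2) gives $\langle x-x^*,Mx\rangle\ge\|Ux\|^2\ge\|Mx\|^2$. This implies (2.3) and $\|Ux\|\le\|x-x^*\|$. The mapping $J$ is continuous and is uniformly monotone on bounded sets. Hence (2.2) shows that $U$, $M$ and $S$ are continuous.

Suppose $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$. By (2.3), $Ux_n\to0$. Passing to the weak–strong limit in

$$\lambda^{-1}(x_n-Sx_n)-Mx_n\in ASx_n,\qquad \mu^{-1}JUx_n\in B(Tx_n-Ux_n)$$

gives $x\in\Omega$. The inclusion $\Omega\subset\operatorname{Fix}(S)$ is immediate. □

For a contraction $f$, let $\bar x$ be the unique point with $\bar x=P_\Omega f(\bar x)$. By Lemma 2.2, the following result applies to every problem.

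**Lemma 2.3** ([10, 11]). *Let $S:H\to H$ be quasi-nonexpansive with fixed point set $\Omega\ne\emptyset$, and let $I-S$ be demiclosed at zero. Let $\theta,\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then the iteration*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big((1-\theta)x_n+\theta Sx_n\big)$$

*converges strongly to $\bar x$.*

For a bounded set $D$, let $\operatorname{sep}(D)$ be the supremum of those $\varepsilon\ge0$ for which $D$ contains an infinite sequence with mutual distances at least $\varepsilon$.

**Lemma 2.4** (Darbo's theorem; [18, Chapter II]). *Let $\Psi$ be a continuous self-mapping of a closed ball in a Banach space. If $k<1$ and $\operatorname{sep}(\Psi D)\le k\operatorname{sep}(D)$ for all subsets $D$ of the ball, then $\Psi$ has a fixed point.*

Finally, $\kappa(t,\cdot)$ is continuous and nonincreasing on $[0,\infty]$ and vanishes only at $\infty$. The fraction in (1.4) is at least $1-2d/t-2d/\tau$, so

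$$\kappa(t,L)^2\le\frac4{t(1-t)(L-2)}\qquad(L>2).\tag{2.4}$$

## 3. Main Result

Identify $\mathbb R^2$ with $\mathbb C$, and let $P=\operatorname{Re}$ be the projection onto the first axis. Given $t$, a finite $L\ge0$ and a unit vector $\nu\in\mathbb R^2$, put

$$G_\nu=I-\tau P(I-L\nu\nu^{\mathsf T}).$$

**Proposition 3.1.** (i) *If $x,z,m\in H$ satisfy $\|m\|^2\le L\langle m,x\rangle$ and $\langle x-m-z,z\rangle\ge0$, then*

$$\|x-\tau z\|\ge t\kappa(t,L)\|x\|.$$

(ii) *We have $|G_\nu\xi|\ge t\kappa(t,L)|\xi|$ for all $\nu,\xi$. If $\kappa(t,L)<1$, equality holds for some $\nu,\xi$ with $\langle\nu,\xi\rangle=1$.*

*Proof.* (i) We may assume $\|x\|=1$. If $\|z\|\le1$, then $\|x-\tau z\|\ge t$. Otherwise write $\|z\|=1+s$ with $s>0$, and $\langle x,z\rangle=(1-v)\|z\|$ with $v\in[0,2]$.

The first hypothesis says $\|m-\frac L2x\|\le\frac L2$, so $\langle m,z\rangle\ge-\frac L2v\|z\|$. The second then gives

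$$\|z\|\le1+(L/2-1)v.$$

(For $L<2$ this region is the scaled relative graph computed in [14].) Hence $L>2$ and $v\ge sd$. It follows that

$$\|x-\tau z\|^2=(t-\tau s)^2+2\tau(1+s)v\ge t^2-2\tau(t-d)s+\tau(\tau+2d)s^2.\tag{3.1}$$

If $t\le d$, the right side is at least $t^2$. If $t>d$, its minimum is $t^2\kappa(t,L)^2$, attained at $s=(t-d)/(\tau+2d)$.

(ii) Apply (i) to $x=\xi$, $m=L\langle\nu,\xi\rangle\nu$ and $z=P(\xi-m)$. For equality, take the minimizing $s$ and put $v=sd\in(0,\frac12)$. Choose a unit vector $\xi$ with $P\xi=1-v$, and let $\nu=(\xi-1)/|\xi-1|$. Then $\langle\nu,\xi\rangle\nu=\frac12(\xi-1)$, so $z=1-v+Lv/2=1+s$. Thus (3.1) is an equality. Since $\langle\nu,\xi\rangle>0$, we can rescale $\xi$. □

**Theorem 3.2.** *Consider a problem with target $E$, and let $\kappa=\kappa(t,\lambda c(E))$.*

(i) *For every $w\in H$ and $t\in(0,1)$, the equation $x=tw+\tau Sx$ has a unique solution $R_tw$. The mapping $R_t$ is continuous, and it is $1/\kappa$-Lipschitz if $c(E)<\infty$.*

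(ii) *If $f$ is a $k$-contraction and $k<\kappa$, then (1.3) has a unique solution. In particular, this holds for every contraction when $t(\lambda c(E)-2)\le2$.*

(iii) *For any contraction $f$, if $x_n$ solves (1.3) with $t=t_n\to0$, then $x_n\to\bar x$.*

*Proof.* (i) With $x=tw+\tau z$, the equation becomes

$$0\in t(z-w)+\lambda M(tw+\tau z)+\lambda Az.$$

Since $M$ is continuous and monotone, the right side is maximal monotone and $t$-strongly monotone in $z$. So there is exactly one solution $z$. The solution $z'$ for $w'$ satisfies

$$t\|z'-z\|\le t\|w'-w\|+\lambda\|M(tw'+\tau z)-M(tw+\tau z)\|,$$

which proves continuity.

Suppose $c(E)<\infty$. Let $x,z,m$ now denote the differences of the values of $I,S,\lambda M$ at $R_tw$ and $R_tw'$. Lemma 2.1 and (2.2) give $\|m\|^2\le\lambda c(E)\langle m,x\rangle$. Monotonicity of $A$ gives $\langle x-m-z,z\rangle\ge0$. Since $x-\tau z=t(w-w')$, Proposition 3.1 yields the Lipschitz bound.

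(ii) The solutions are the fixed points of the contraction $R_t\circ f$.

(iii) Subtract $\bar x$ from (1.3), take the inner product with $x_n-\bar x$, and use (2.3). This gives

$$(1-k)\|x_n-\bar x\|^2\le\langle f(\bar x)-\bar x,x_n-\bar x\rangle.$$

Hence $(x_n)$ is bounded, and $x_n-Sx_n=t_n(f(x_n)-Sx_n)\to0$. By Lemma 2.2, its weak cluster points lie in $\Omega$. The right side therefore has upper limit at most zero. □

**Theorem 3.3.** *Let $\kappa(t,\lambda c(E))<k<1$. There are a linear problem with $H=\mathbb R^3$ and target $E$, and an affine $k$-contraction, for which (1.3) has at least two solutions.*

*Proof.* Choose $0<L<\lambda c(E)$ with $\kappa(t,L)<k$, and take $\nu,\xi$ attaining equality in Proposition 3.1(ii). By Lemma 2.1, there are $u,h\in E$ with

$$\lambda\langle h,J(u+h)-Ju\rangle>L\|h\|^2.$$

Scale $u$ and $h$ together so that the left side equals $L$. Then $\|h\|<1$. Choose $\varepsilon>0$ with $\varepsilon^2\|u\|^2+\|h\|^2\le1$. On $H=\mathbb R\oplus\mathbb C$, put

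$$T(a,y)=\varepsilon au+\langle\nu,y\rangle h,\qquad C=\{0\}\oplus\mathbb R.$$

Then $\|T\|\le1$. For $x=(1/\varepsilon,0)$ and $x'=(1/\varepsilon,\xi)$, we have $Sx'-Sx=(0,P(\xi-L\nu))$. Thus $\Phi=(I-\tau S)/t$ satisfies

$$\|\Phi x'-\Phi x\|=|G_\nu\xi|/t<k\|x'-x\|.$$

The affine $k$-contraction

$$f(y)=\Phi x+\frac{\langle y-x,x'-x\rangle}{\|x'-x\|^2}(\Phi x'-\Phi x)$$

agrees with $\Phi$ at $x$ and $x'$. So both points solve (1.3). □

To destroy existence, we need the norm to be strongly curved in infinitely many directions at once. A *radial pair* in a target $F$ consists of $u\in F$ and a linear isometry $V:\ell_2\to F$ such that $\|u+Vy\|$ depends only on $\|y\|$. Differentiating the convex radial function $\frac12\|u+Vy\|^2$ gives

$$V^*Ju=0,\qquad V^*J(u+Vy)=\omega(\|y\|)y\quad(y\ne0)\tag{3.2}$$

for a function $\omega:(0,\infty)\to[0,\infty)$. We call $\liminf_{r\downarrow0}\omega(r)$ the *curvature* of the pair. Replacing $u$ by $au$, with $a>0$, replaces $\omega(r)$ by $\omega(r/a)$ and preserves the curvature.

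**Proposition 3.4.** (i) *For every $c<c(E)$, the space $L_2(0,1;E)$ has a radial pair of curvature greater than $c$. If $c(E)=\infty$, it has one of infinite curvature.*

(ii) *For $1<q<2$, the space $L_q(0,1)$ has a radial pair with $\omega(r)\ge r^{q-2}$.*

(iii) *For $6\le p<\infty$, the space $L_p(0,1)$ has a radial pair of curvature greater than $2$.*

*Proof.* Let $Z,Z_1,Z_2,\dots$ be independent standard Gaussian variables on $(0,1)$. Then $Z(y)=\sum y_iZ_i$ has the law of $\|y\|Z$.

(i) By Lemma 2.1, there are $u\in E$, a unit vector $h$ and $\delta>0$ such that the continuous nondecreasing function $g(s)=\langle h,J(u+sh)\rangle$ satisfies $g(\delta)-g(0)>c\delta$.

At some point the symmetric derivative of $g$ exists and lies in $(c,\infty]$. This is clear if $g$ is absolutely continuous on $[0,\delta]$. Otherwise that derivative is infinite almost everywhere with respect to the singular part of $dg$ [19, Chapter 7]. After translating $u$ along $h$, the point is $0$.

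Regard $u$ as a constant function and put $Vy=Z(y)h$. This is a radial pair, and

$$\omega(r)=\mathbb E\left[Z^2\,\frac{g(rZ)-g(-rZ)}{2rZ}\right].$$

By Fatou's lemma, its curvature exceeds $c$.

If $c(E)=\infty$, choose pairs $(u_j,V_j)$, $j\ge1$, with $\|u_j\|\le1$ and curvature at least $2^j$. The space $L_2(0,1;E)$ is isometric to the $\ell_2$-sum of countably many copies of itself. In that sum, $u=(2^{-j/2}u_j)$ and $V=(2^{-j/2}V_j)$ form a radial pair with $\omega=\sum2^{-j}\omega_j$. Its curvature is infinite.

(ii) Take a unit vector $u$ supported on $(0,\frac12)$ and a Gaussian isometry $V$ into $L_q(\frac12,1)$. Then $\|u+Vy\|^q=1+\|y\|^q$, so $\omega(r)=(1+r^q)^{2/q-1}r^{q-2}$.

(iii) Take $u=1$ and $Vy=Z(y)/\|Z\|_p$. Differentiating twice at zero gives the curvature $(p-1)/\|Z\|_p^2$. Stirling's bound $\Gamma(s+\frac12)\le\sqrt{2\pi}(s/e)^s$ gives $\|Z\|_p^2\le2^{1/p}p/e$. So the curvature is at least

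$$e(1-1/p)2^{-1/p}\ge\tfrac56\,e\,2^{-1/6}>2.\qquad\square$$

**Theorem 3.5.** *Let $F$ have a radial pair of curvature $\omega_0$, and let $k\in(0,1)$.*

(i) *If $k>\kappa(t,\lambda\omega_0)$, there are a linear problem with target $F$ and an affine $k$-contraction for which (1.3) has no solution at this $t$.*

(ii) *If $\omega_0=\infty$, there are a linear problem with target $F$ and a $k$-contraction for which (1.3) has no solution for any $t\in(0,1)$.*

(iii) *For $F=L_q(0,1)$, $1<q<2$, the contraction in (ii) can be chosen affine.*

*Proof.* **Step 1. The construction.** Let $k_0\in(0,k)$ and $\rho\in(0,1)$, to be chosen below. Rescale $u$ so that $\|u\|^2+\rho^2\le1$. Give

$$\Theta=\{(\nu,\zeta)\in\mathbb C^2:|\nu|=1,\ |\zeta|<k_0\}$$

the product of arc length and area, normalized to have mass one. Let $X=L_2(\Theta;\mathbb C)$, regarded as a real Hilbert space. Identify its subspace $X_0=L_2(\Theta;\mathbb R)$ with the domain of $V$. Put

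$$H=\mathbb R\oplus X,\qquad C=\{0\}\oplus X_0,\qquad T(a,\xi)=au+\rho V\langle\nu,\xi\rangle,$$

where $\langle\nu,\xi\rangle\in X_0$ is the pointwise real inner product. Then $\|T\|\le1$. For a function $\eta:\mathbb R\to\mathbb R$ with Lipschitz constant at most $k-k_0$, define the $k$-contraction

$$f(a,\xi)=\big(1,\ \zeta\xi+\eta(a)(k_0-|\zeta|)\big).$$

We claim that (1.3) has no solution at any $t$ such that

$$\eta(t)>0\quad\text{and}\quad\kappa\big(t,\lambda\rho^2\omega(r)\big)<k_0\ \text{ for all }0<r\le\eta(t)/t.\tag{3.3}$$

Suppose that $(a,\xi)$ is a solution. The first coordinate gives $a=t$. Put $y=\rho\langle\nu,\xi\rangle$. Let $r=\|y\|/t$ if $y\ne0$, and $r=\eta(t)/t$ if $y=0$. In both cases, (3.2) and homogeneity give $V^*J(tu+Vy)=\omega(r)y$.

With $L=\lambda\rho^2\omega(r)$, the $X$-component of $\lambda T^*JT(t,\xi)$ is therefore $L\langle\nu,\xi\rangle\nu$. The second coordinate of (1.3) becomes

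$$G_\nu\xi=t\zeta\xi+t\eta(t)(k_0-|\zeta|)\quad\text{a.e. on }\Theta.\tag{3.4}$$

**Step 2. The case $\kappa(t,L)\ge k_0$ is impossible.** Here Proposition 3.1(ii) and (3.4) give

$$k_0|\xi|\le|\zeta||\xi|+\eta(t)(k_0-|\zeta|).$$

Thus $|\xi|\le\eta(t)$ almost everywhere, and so $r\le\eta(t)/t$. By (3.3), $\kappa(t,L)<k_0$, a contradiction.

**Step 3. The case $\kappa(t,L)<k_0$ is impossible.** Let $\mathcal O$ be the set of $\nu$ for which the least singular value of $G_\nu$ is less than $tk_0$. It is open, and it is nonempty by Proposition 3.1(ii).

Fix $\nu\in\mathcal O$. A square matrix and its transpose have the same singular values, so there is a unit vector $v$ with $|G_\nu^{\mathsf T}v|<tk_0$. We have $\operatorname{Re}v\neq0$, because $Pv=0$ would imply $G_\nu^{\mathsf T}v=v$. Write $G_\nu^{\mathsf T}v=t\bar\zeta_0v$, where $|\zeta_0|<k_0$. Taking the inner product of (3.4) with $v$ gives

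$$\big\langle(\bar\zeta_0-\bar\zeta)v,\ \xi(\nu,\zeta)\big\rangle=\eta(t)(k_0-|\zeta|)\operatorname{Re}v.$$

Consequently, for almost every $\nu\in\mathcal O$,

$$|\xi(\nu,\zeta)|\ge\frac{\eta(t)(k_0-|\zeta|)\,|\operatorname{Re}v|}{|\zeta-\zeta_0|}\quad\text{for almost every }\zeta.$$

Since $\zeta_0$ is interior to the disc, the right side is not square integrable in $\zeta$. As $\mathcal O$ has positive measure, Tonelli's theorem contradicts $\xi\in X$. This proves the claim.

**Step 4. Proof of (i) and (ii).** For (i), continuity of $\kappa$ lets us choose $k_0<k$, $\rho<1$ and $0<\omega_1<\omega_0$ with $\kappa(t,\lambda\rho^2\omega_1)<k_0$. A sufficiently small positive constant $\eta$ then satisfies (3.3), and $f$ is affine.

For (ii), take $k_0=k/2$, $\rho=1/2$ and $K=(1+4/k_0^2)/(\lambda\rho^2)$. By (2.4),

$$\omega(r)\ge\frac K{t(1-t)}\quad\Longrightarrow\quad\kappa\big(t,\lambda\rho^2\omega(r)\big)<k_0.$$

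For $s>0$, put

$$\delta(s)=\sup\{b\in(0,1]:\ \omega\ge K/s\text{ on }(0,b)\}.$$

This function is nondecreasing, and it is positive because $\omega_0=\infty$. Condition (3.3) holds whenever

$$0<\eta(t)<t\,\delta(t(1-t)).\tag{3.5}$$

The function

$$\eta(a)=\frac k2\int_0^{\max\{a(1-a),0\}}\delta(s)\,ds$$

is $k/2$-Lipschitz and satisfies (3.5) for every $t\in(0,1)$.

**Step 5. Proof of (iii).** Use the pair from Proposition 3.4(ii) and the parameters chosen for (ii). Then $\delta(s)\ge c\,s^{1/(2-q)}$ on $(0,\frac14]$ for some $c>0$. Fix an integer $N\ge1+1/(2-q)$. For small $\varepsilon>0$, the polynomial

$$\eta(t)=\varepsilon(t(1-t))^N=\varepsilon\sum_{i=1}^{2N}b_it^i$$

satisfies (3.5) on $(0,1)$.

Now take $H=\mathbb R^{2N}\oplus X$, $C=\{0\}\oplus X_0$ and $T(a,\xi)=a_1u+\rho V\langle\nu,\xi\rangle$. Define

$$f(a,\xi)=\Big((1,k_0a_1,\dots,k_0a_{2N-1}),\ \ \zeta\xi+\varepsilon(k_0-|\zeta|)\sum_{i=1}^{2N}b_ik_0^{1-i}a_i\Big).$$

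This mapping is affine. Its linear part has norm at most $k_0+O(\varepsilon)$, which is at most $k$ for small $\varepsilon$. A solution of (1.3) must have $a_i=k_0^{i-1}t^i$. Hence its component $\xi$ satisfies (3.4) with the polynomial $\eta$, which Steps 2 and 3 exclude. □

Theorem 1.1 follows from (2.1), Proposition 3.4 and Theorems 3.2, 3.3 and 3.5. The next result shows that its nonexistence statements would be false with $E$ in place of $L_2(0,1;E)$.

**Proposition 3.6.** *For every problem with target $\ell_p$, $1<p<\infty$, equation (1.3) has a solution for every contraction and every $t\in(0,1)$.*

*Proof.* We first show that each bounded sequence $(x_n)$ in $H$ has a subsequence along which

$$\|Mx_n-Mx_j\|^2\le2\langle x_n-x_j,Mx_n-Mx_j\rangle+o(1)\qquad(n>j\to\infty).\tag{3.6}$$

If $p<2$, then $T$ is compact by Pitt's theorem. So $(Mx_n)$ has a convergent subsequence, and (3.6) follows.

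If $p\ge2$, a gliding hump argument gives a subsequence with $Ux_n=y+h_n+o(1)$, where the $h_n$ have successive finite supports and a common norm $b$. The case $b=0$ is immediate. Otherwise put $a=(\|y\|^p+b^p)^{1/p}$. Then

$$JUx_n-JUx_j=a^{2-p}\big(|h_n|^{p-2}h_n-|h_j|^{p-2}h_j\big)+o(1),$$

and therefore

$$\frac{\|JUx_n-JUx_j\|^2}{\langle Ux_n-Ux_j,JUx_n-JUx_j\rangle}\longrightarrow2^{1-2/p}(b/a)^{p-2}\le2.$$

Together with (2.2), this proves (3.6).

By (2.3), $\|R_tw-\bar x\|\le\|w-\bar x\|$. Let $(w_n)$ be bounded, put $x_n=R_tw_n$, and pass to a subsequence satisfying (3.6). Let $x,y,m$ be the differences of the values of $I,I-S,\lambda M$ at $x_n$ and $x_j$. Then $\|m\|^2\le4\langle m,x\rangle+o(1)$. Monotonicity of $A$ gives $\langle y-m,x-y\rangle\ge0$, so

$$\langle y,x\rangle\ge\|y\|^2-\langle m,y\rangle+\langle m,x\rangle\ge\|y-m/2\|^2-o(1).$$

Since $w_n-w_j=x+(\tau/t)y$, we obtain $\langle w_n-w_j,x\rangle\ge\|x\|^2-o(1)$. Hence $\operatorname{sep}(R_tD)\le\operatorname{sep}(D)$ for every bounded set $D$.

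The continuous mapping $f\circ R_t$ preserves the ball with center $\bar x$ and radius $\|f(\bar x)-\bar x\|/(1-k)$. By Lemma 2.4 it has a fixed point $w$, and $R_tw$ solves (1.3). □

**Corollary 3.7.** *For fixed $\lambda\in(0,2)$, the following are equivalent.*

(a) *$E$ is 2-uniformly smooth.*

(b) *For some $t,k\in(0,1)$, equation (1.3) has at most one solution for every problem with target $E$ and every $k$-contraction.*

(c) *For every problem with target $L_2(0,1;E)$ and every contraction, (1.3) is solvable for at least one $t\in(0,1)$.*

(d) *For every such problem and contraction, (1.3) has a unique solution $x_t$ for all small $t$, and $x_t\to\bar x$ as $t\to0$.*

*Proof.* By Theorem 3.2 and (2.1), (a) implies the other statements. If (a) fails, then $\kappa(t,\lambda c(E))=0$ for all $t$, and Theorem 1.1(ii), (iii) refute them. □

**Corollary 3.8.** *Equation (1.3) is uniquely solvable for all problems with target $E$, all contractions, all $\lambda\in(0,2)$ and all $t\in(0,1)$ if and only if $c(E)\le2$. For $\ell_p$ and $L_p(0,1)$, this means $2\le p\le3$. For $L_p(0,1)$ with $1<p<2$ or $6\le p<\infty$, even existence can fail.*

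*Proof.* We have $\kappa(t,L)=1$ for all $t\in(0,1)$ exactly when $L\le4$. Apply Theorems 3.2 and 3.3. For the last assertion, apply Proposition 3.4 and Theorem 3.5. □

**Remark 3.9.** In the examples of Theorem 3.5(ii), (iii), run (1.2) with $\lambda_n=\lambda$ and any constant weights $\alpha,\beta,\gamma,\sigma\in(0,1)$ with $\alpha+\beta+\gamma=1$. The sequence fails to converge in norm from every starting point, because a limit would solve (1.3) with $t=\alpha/(\alpha+\gamma(1-\sigma))$. For a Hilbert target, the same scheme iterates a strict contraction.

### 3.1 Split Minimization Problems

The paper [5] also treats $A=\partial\phi$ and $B=\partial\varphi$ for real-valued convex functions. Our examples can be put in this form.

**Corollary 3.10.** *In Theorems 3.3 and 3.5, the linear problem can be replaced by a split minimization problem with Lipschitz convex functions $\phi,\varphi$, without changing the solutions of (1.3).*

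*Proof.* Put $b=\|f(0)\|/(1-k)$ and choose $\Lambda>b/\min\{\lambda,\mu\}$. Let

$$\phi=\Lambda\operatorname{dist}(\cdot,C),\qquad\varphi=\Lambda\|\cdot\|.$$

Both problems have $0\in\Omega$. By (2.3), every solution of either implicit equation satisfies $\|x\|\le b$.

For $\|x\|\le b$, we have $JTx\in\mu\,\partial\varphi(0)$, so $Q_\mu^{\partial\varphi}Tx=0$. Also $\|x-\lambda Mx\|\le b$ by (2.3), and $J_\lambda^{\partial\phi}$ agrees with $P_C$ at points within distance $\lambda\Lambda$ of $C$. Thus the two mappings $S$ coincide on this ball. □

## 4. Conclusion

For consistent problems with a uniformly convex and uniformly smooth target $E$, $\|T\|\le1$ and $0<\lambda<2$, the number $\kappa(t,\lambda c(E))$ is the sharp threshold on the contraction constant for unique solvability of (1.3). For the target $L_2(0,1;E)$, it is also the threshold for existence.

The curve used in [5] is therefore well defined for small $t$ when the target is 2-uniformly smooth, and for all $t$ when $c(E)\le2$. Without 2-uniform smoothness it may have no points at all. We have not decided the boundary case $k=\kappa$, or whether existence can fail for the targets $L_p(0,1)$ with $3<p<6$.
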